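# AN ELEMENTARY CONVERGENCE PROOF FOR EXACT ALTERNATING PROJECTIONS IN THE DOUBLY STOCHASTIC INVERSE SINGULAR VALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** A doubly stochastic matrix with given singular values and given diagonal can be sought by projecting alternately onto a compact set and a nonempty polytope. Chen's convergence theorem states that, with exact projections, the iterates converge to a solution if the distance between consecutive projections tends to zero. We prove this for the whole sequence, without citing any Łojasiewicz inequality or any result of semialgebraic geometry. The key fact is that, for a nonzero rational function $f$, the reciprocal $1/f$ is a polynomial in $x$, $f$ and $\nabla f/f$. We derive it from Noether normalization by differentiating a determinant. We also give a short proof that, under Chen's hypotheses, the inner Newton method terminates in one step when started near its solution.

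**Keywords** Doubly stochastic matrix, inverse singular value problem, alternating projection method, gradient inequality.

**MSC(2010)** 65F18, 65K10, 90C26, 13B21.

## 1. Introduction

Inverse singular value problems ask for a matrix that has given singular values and a required structure. Wu and Lin [20] treated nonnegative matrices by successive projections, and Chen [5] applied this approach to the following problem.

**DISVP-PE:** For given $\sigma_1\ge\cdots\ge\sigma_n\ge0$ and $g_1,\dots,g_n>0$, construct a doubly stochastic matrix with singular values $\sigma_i$ and diagonal entries $g_i$.

The method produces matrices $M_k$ with the right singular values and doubly stochastic matrices $H_k$ with the right diagonal. The main convergence result [5, Theorem 3.1] asserts that the iterates converge to a solution if $\|M_k-H_k\|\to0$. The argument printed there shows only that a subsequence does so. That much is immediate: the $M_k$ are bounded, and each cluster point lies in both constraint sets because they are closed. The full assertion needs more. Bauschke and Noll [2] found two compact sets for which it fails, and Example 4.2 below shows that it can fail when one of the sets is a polytope.

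Convergence of the whole sequence can be obtained from the general theory of Noll and Rondepierre [18]; see also [17, 21]. These works import the Łojasiewicz inequality for nonsmooth functions [4], which carries the main difficulty. Even the smooth inequality [16] is usually proved through subanalytic or o-minimal geometry [3, 13], resolution of singularities [7], or the theory of integral closure of ideals [15].

Our proof removes this machinery. Its core is Proposition 3.1, which uses only a first course in algebra. Ordinary calculus then turns that proposition into a lower bound for the step length, and a telescoping sum finishes the argument. No subdifferentials, curve selection or quantifier elimination are needed, and no result of [5] is used.

What we offer as new is the proof. The final summation is the standard one of Attouch and Bolte [1], and the use of the two optimality conditions parallels [21, Lemma 1]. For polynomial $f$, Proposition 3.1 expresses the closedness of the graph of $d\log f$, which is familiar from the theory of characteristic varieties (cf. [9]). Our computation is a matrix form of the classical trace of differential forms [12]. The closest earlier proofs of the gradient inequality are the algebraic one in [15] and, for isolated critical points, the one in [6], which follows Płoski. We have not seen it derived in the present way.

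For completeness we also reprove the other convergence theorem of [5], which concerns the inner Newton iteration.

Our notation is as follows. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and let $\|\cdot\|$ be the induced norm. The entrywise product is $X\circ Y$, and the entrywise positive part is $X_+$. Inequalities between matrices are entrywise. The vector of ones is $e$, the orthogonal group is $\mathcal O(n)$, and $\partial_i=\partial/\partial x_i$.

Section 2 describes the algorithm and treats the Newton iteration. Section 3 proves the main theorem and does not depend on Subsections 2.1 and 2.2. Section 4 gives two examples.

## 2. Reformulation

Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $\mathcal F(H)\in\mathbb R^{3n-1}$ list the $n$ row sums, the first $n-1$ column sums and the $n$ diagonal entries of $H$, and let $b=(1,\dots,1,g_1,\dots,g_n)^T$. The solutions of the DISVP-PE are the common points of

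$$\mathcal M=\{U\Sigma V\mid U,V\in\mathcal O(n)\},\qquad \mathcal K=\{H\in\mathbb R^{n\times n}\mid \mathcal F(H)=b,\ H\ge0\}.$$

We assume $\mathcal K\ne\emptyset$, since otherwise the method is undefined.

**Algorithm 1** (Alternating projection method). Choose any $H_0\in\mathbb R^{n\times n}$. For $k=1,2,\dots$:

**Step 1.** Let $M_k$ be any point of $\mathcal M$ nearest to $H_{k-1}$.

**Step 2.** Let $H_k=P_{\mathcal K}(M_k)$ be the point of $\mathcal K$ nearest to $M_k$.

### 2.1. Solving the first projection

One admissible $M_k$ is obtained by substituting $\Sigma$ for the diagonal factor in an ordered singular value decomposition of $H_{k-1}$; see [10, 20]. We shall not need this formula, and ties between nearest points may be broken arbitrarily.

### 2.2. Solving the second projection

Write $y\in\mathbb R^{3n-1}$ as $(u_1,\dots,u_n,v_1,\dots,v_{n-1},w_1,\dots,w_n)$ and set $v_n=0$. The adjoint of $\mathcal F$ is then $\mathcal F^*(y)_{rc}=u_r+v_c+\delta_{rc}w_r$. To project a matrix $M$, define

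$$Z(y)=M+\mathcal F^*(y),\qquad G(y)=\mathcal F(Z(y)_+)-b.$$

If $G(\bar y)=0$, then $\bar H=Z(\bar y)_+$ equals $P_{\mathcal K}(M)$. Indeed $\bar H\in\mathcal K$, and $\langle M-\bar H,X-\bar H\rangle=\langle Z(\bar y)-\bar H,X\rangle\le0$ for all $X\in\mathcal K$.

The nonsmooth Newton method [19] replaces $y$ by $y-D^{-1}G(y)$. We allow any $D$ of the form

$$Dh=\mathcal F(W\circ\mathcal F^*(h)),\tag{2.1}$$

where $W\in[0,1]^{n\times n}$ equals $1$ at the positive entries of $Z(y)$ and $0$ at the negative ones. This includes all of Clarke's generalized Jacobian at $y$, which is the convex hull of the Jacobians of the affine pieces of $G$ adjacent to $y$.

The next result contains [5, Theorem 2.4]. Its proof combines two known ideas: finite termination for piecewise affine equations [8], and the link between nonsingularity and connectedness of the support [11].

**Theorem 2.1.** *Let $G(\bar y)=0$ and $\bar H=Z(\bar y)_+$. Suppose that, for some $i$, row $i$ of $\bar H$ is positive and $g_r+\bar H_{ri}<1$ for all $r$, or that the same holds for $\bar H^T$. Then, for all $y$ sufficiently near $\bar y$, every $D$ in (2.1) is nonsingular and $y-D^{-1}G(y)=\bar y$. In particular, the method is locally quadratically convergent.*

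**Proof.** Take $y$ so near $\bar y$ that the nonzero entries of $Z(\bar y)$ keep their signs in $Z(y)$. Then $W\circ Z(y)=Z(y)_+$ and $W\circ Z(\bar y)=\bar H$, so $G(y)=D(y-\bar y)$. It remains to prove that $D$ is nonsingular.

Let $Dh=0$ with $h=(u,v,w)$. From $0=h^TDh=\sum_{r,c}W_{rc}\,\mathcal F^*(h)_{rc}^2$ we get

$$u_r+v_c+\delta_{rc}w_r=0\quad\text{whenever }\bar H_{rc}>0.$$

Row $i$ gives $v_c=-u_i$ for $c\ne i$. Each row $r\ne i$ has a positive entry outside columns $r$ and $i$, so $u_r=u_i$. Since $g_i<1$, column $i$ has a positive off-diagonal entry, so $v_i=-u_i$ too. Thus $u=\lambda e$ and $v=-\lambda e$ for some $\lambda$. Exchanging rows and columns gives the same conclusion under the transposed hypothesis. Now $v_n=0$ forces $\lambda=0$, and the positive diagonal of $\bar H$ forces $w=0$. □

## 3. Convergence analysis

Besides linear algebra and unique factorization of polynomials, we use two textbook facts [14, Chapters III and VIII].

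- *Noether normalization.* A nonzero finitely generated commutative $\mathbb R$-algebra $A$ contains algebraically independent elements $t_1,\dots,t_r$ such that $A$ is a finitely generated module over $\mathbb R[t_1,\dots,t_r]$.
- A finitely generated torsion-free module over a principal ideal domain has a basis.

**Proposition 3.1.** *Let $f$ be a nonzero real rational function of $x_1,\dots,x_m$, and put $p_i=\partial_if/f$. Then $1/f$ is a real polynomial in $x_1,\dots,x_m,f,p_1,\dots,p_m$.*

**Proof.** Apply Noether normalization to the subring $A=\mathbb R[x_1,\dots,x_m,f,p_1,\dots,p_m]$ of the field $L=\mathbb R(x_1,\dots,x_m)$, and put $E=\mathbb R(t_1,\dots,t_r)$. The $E$-span of $A$ is a domain of finite dimension over $E$. It is therefore a field, and so equals $L$. Multiplication by $f$ is an invertible $E$-linear map of $L$. We show that its determinant $\nu\in E$ is a real constant.

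Fix $j$, and let $R_j\subset E$ be the principal ideal domain of polynomials in $t_j$ whose coefficients are rational functions of the other $t$'s. The $R_j$-span of $A$ has a basis over $R_j$, and this is also a basis of $L$ over $E$. Let $[\alpha]$ be the matrix of multiplication by $\alpha\in L$ in this basis. These matrices commute, and $[\alpha]$ has entries in $R_j$ when $\alpha\in A$.

Let a prime denote the entrywise derivative in $t_j$. By the product rule and cyclicity of the trace,

$$\operatorname{tr}([\gamma][\alpha\beta]')=\operatorname{tr}([\gamma\beta][\alpha]')+\operatorname{tr}([\gamma\alpha][\beta]')\qquad(\alpha,\beta,\gamma\in L).$$

Hence $\operatorname{tr}([\gamma][q]')=\sum_i\operatorname{tr}([\gamma\,\partial_iq][x_i]')$ for every monomial $q$ in $x$, and by linearity for every real polynomial $q$. For $q\neq0$, Jacobi's formula and the choice $\gamma=1/q$ give

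$$\frac{(\det[q])'}{\det[q]}=\operatorname{tr}([q]^{-1}[q]')=\sum_i\operatorname{tr}([\partial_iq/q][x_i]').$$

Apply this to the numerator and the denominator of $f$, and subtract:

$$\frac{\nu'}{\nu}=\sum_i\operatorname{tr}([p_i][x_i]')\in R_j.$$

So $\nu\in R_j$ is a polynomial in $t_j$ that divides its own derivative, whence $\nu'=0$. As $j$ was arbitrary, $\nu$ is a nonzero real number.

The characteristic polynomial of $[f]$ does not depend on the basis, so its coefficients lie in every $R_j$. Their denominators in lowest terms therefore involve no variable, and the coefficients belong to $\mathbb R[t_1,\dots,t_r]\subset A$. The Cayley–Hamilton theorem now gives $\nu\in fA$. Thus $1/f\in A$. □

We return to Algorithm 1. For $k\ge1$, convexity of $\mathcal K$ gives $\langle M_{k+1}-H_{k+1},H_k-H_{k+1}\rangle\le0$. Together with the choice of $M_{k+1}$, this yields

$$\|H_{k+1}-H_k\|^2+\|M_{k+1}-H_{k+1}\|^2\le\|M_{k+1}-H_k\|^2\le\|M_k-H_k\|^2.$$

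Hence $\|M_k-H_k\|$ decreases to a limit $d\ge0$. Set

$$a_k=\|M_k-H_k\|^2-d^2,\qquad s_k=\|H_k-H_{k-1}\|.$$

Then $a_k$ decreases to zero, and

$$s_{k+1}^2\le a_k-a_{k+1}.\tag{3.1}$$

**Lemma 3.1.** *There are $C>0$ and an integer $N\ge2$ such that $a_k^{1-1/N}\le Cs_k$ for all large $k$.*

**Proof.** Only indices with $a_k>0$ need attention. Fix such a $k$. Let $\mathcal L$ be the affine space of matrices $X$ that satisfy $\mathcal F(X)=b$ and vanish wherever $H_k$ does. A neighbourhood of $H_k$ in $\mathcal L$ lies in $\mathcal K$, so $H_k$ is the orthogonal projection of $M_k$ onto $\mathcal L$.

Every orthogonal matrix is a product of at least one and at most $n+1$ Householder reflections $Q(\xi)=I-2\xi\xi^T/\xi^T\xi$. Therefore $M_k=\phi(x^k)$, where

$$\phi(x)=Q(\xi_1)\cdots Q(\xi_\ell)\,\Sigma\,Q(\xi_{\ell+1})\cdots Q(\xi_{\ell+\ell'}),\qquad x=(\xi_1,\dots,\xi_{\ell+\ell'}),$$

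$1\le\ell,\ell'\le n+1$, and $x^k$ consists of unit vectors. On the open set where all the $\xi$'s are nonzero, $\phi$ is smooth and takes values in $\mathcal M$. The function

$$f(x)=\operatorname{dist}(\phi(x),\mathcal L)^2-d^2$$

is rational, and $f(x^k)=a_k$. The pair $(\phi,f)$ is determined by $\ell$, $\ell'$ and the zero pattern of $H_k$. So only finitely many pairs occur, and the constants below can be chosen independently of $k$.

By Step 1, $x^k$ minimizes $\|\phi(x)-H_{k-1}\|^2$, so $\langle M_k-H_{k-1},\partial_i\phi(x^k)\rangle=0$. Consequently

$$\partial_if(x^k)=2\langle M_k-H_k,\partial_i\phi(x^k)\rangle=2\langle H_{k-1}-H_k,\partial_i\phi(x^k)\rangle.$$

Since $\partial_i\phi$ is bounded on the product of unit spheres, $p_i=\partial_if/f$ satisfies $|p_i(x^k)|\le C_1s_k/a_k$.

Now evaluate the identity of Proposition 3.1 at $x^k$, where all its terms are defined. As $x^k$ and $f(x^k)$ are bounded, there are $C_2>0$ and an integer $N\ge2$ with

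$$1/a_k\le C_2\max\{1,\,s_k/a_k\}^N.$$

For large $k$ the left side exceeds $C_2$, so the maximum is $s_k/a_k$. This gives $a_k^{N-1}\le C_2s_k^N$. □

**Theorem 3.1.** *For every starting matrix and every choice of nearest points in Algorithm 1, we have $\sum_k\|H_k-H_{k-1}\|<\infty$. If $\|M_k-H_k\|\to0$, then the whole sequences $(H_k)$ and $(M_k)$ converge to the same point of $\mathcal M\cap\mathcal K$.*

**Proof.** Put $\rho_k=a_k^{1/N}$. By (3.1) and Lemma 3.1, there is $k_0$ such that for $k\ge k_0$,

$$s_{k+1}^2\le\rho_k^N-\rho_{k+1}^N\le N\rho_k^{N-1}(\rho_k-\rho_{k+1})\le s_k\cdot NC(\rho_k-\rho_{k+1}).$$

The arithmetic–geometric mean inequality gives $2s_{k+1}\le s_k+NC(\rho_k-\rho_{k+1})$. Summing over $k_0\le k<l$ and cancelling, we obtain

$$\sum_{k=k_0+1}^{l}s_k\le s_{k_0}+NC\rho_{k_0}\qquad\text{for all }l>k_0.$$

Thus $\sum s_k<\infty$, and $H_k$ converges to some $H\in\mathcal K$. If $\|M_k-H_k\|\to0$, then $M_k\to H$ as well, and $H\in\mathcal M$ because $\mathcal M$ is closed. □

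## 4. Examples

Neither example is used in the proofs. The first illustrates Proposition 3.1. The second shows that compactness of $\mathcal M$ and convexity of $\mathcal K$, on which the argument in [5] relies, cannot by themselves give Theorem 3.1.

**Example 4.1.** For $f=x_1^2-x_2^3$ we have $p_1=2x_1/f$, $p_2=-3x_2^2/f$ and

$$\frac1f=\frac{p_1^2}{4}\Big(1+\frac{x_2p_2}{3}\Big)-\frac{p_2^3}{27}.$$

The right side has degree three in $(p_1,p_2)$, so $|f|^{2/3}\le C\|\nabla f\|$ near the origin.

**Example 4.2.** For $k\ge4$ define $h_k\in\mathbb R^3$ and $z_k>0$ by

$$h_k=\big(\cos\log k,\ \sin\log k,\ 4/\sqrt k\big),\qquad z_k^2=\sum_{i\ge k}\|h_{i+1}-h_i\|^2\le\sum_{i\ge k}\frac2{i^2}\le\frac4k.$$

In $\mathbb R^4$, let $\mathcal K'=[-2,2]^3\times\{0\}$, and let $\mathcal M'$ be the closure of the set of points $(h_k,z_k)$. We claim that

$$\|h_j-h_k\|^2+z_j^2\ge z_k^2\qquad(j,k\ge4).$$

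This is clear for $j\le k$. For $j>4k$, the third coordinate alone contributes at least $4/k$. For $k<j\le4k$, it follows by induction on $j$ from $\langle h_i-h_k,h_{i+1}-h_i\rangle\ge0$ for $k\le i<4k$. These inner products are nonnegative because the third coordinate is monotone and the first two run along an arc of length at most $\log4<\pi$.

Equality holds at $j=k+1$, so $(h_{k+1},z_{k+1})$ is a point of $\mathcal M'$ nearest to $(h_k,0)$. Hence $M_k=(h_k,z_k)$ and $H_k=(h_k,0)$ are alternating projections between a compact set and a polytope. The distance $\|M_k-H_k\|=z_k$ tends to zero, yet the cluster points fill a circle.

## 5. Conclusion

We have proved the convergence theorem of [5] for the whole sequence, using one algebraic identity and a telescoping sum. Section 3 needs only that $\mathcal K$ is the nonempty set of nonnegative solutions of a linear system, so the prescribed entries may occupy any positions. As in [5], the condition $\|M_k-H_k\|\to0$ is a hypothesis. Without it, $H_k$ still converges, but we do not claim that the limit is a solution. We have not estimated $N$ or treated inexact projections.
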